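# Representation Costs of Sparse Linear Neural Networks: Trees Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on a linear network induces a regularizer on predictors, called the representation cost. We describe this cost for every single-output architecture without shared weights. We give an exact variational formula and then show that the cost is governed by the trees contained in the architecture, each of which induces an explicit nested group quasi-norm. For layered networks with $n$ inputs, depth $d$, and arbitrary widths and connectivity, the worst-case ratio between the cost of the best tree and the cost of the whole network is
$$\Theta\big((1+\tfrac{\log n}{d})^{1-1/d}\big).$$
For growing $n$, the ratio tends to one if and only if $d/\log n\to\infty$. As consequences, we solve the architecture design problem up to this ratio, and we show that mixing depths determine the cost up to a sharp factor $n^{1/e+o(1)}$.

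## 1 Introduction

All linear networks with $n$ inputs and one output express the same predictors. They differ in how much weight each predictor requires. If $F_{\mathcal N}(w)\in\mathbb R^n$ is the predictor that a network $\mathcal N$ computes with weights $w$, then training with weight decay amounts to regularizing by the *representation cost*
$$R_{\mathcal N}(\beta)=\min\{\|w\|_2^2:F_{\mathcal N}(w)=\beta\}.$$

Dai, Karzand and Srebro [1] posed two problems about this cost. The *analysis* problem is to find the regularizer of a given architecture. The *design* problem is to find an architecture for a given regularizer. For networks without shared weights, they solved the analysis problem at depth two and for several structured deep families. For a general layered network, their estimate is
$$d\|\beta\|_2^{2/d}\le R_{\mathcal N}(\beta)\le d\|\beta\|_{2/d}^{2/d},$$
whose two sides can differ by a factor $n^{1-1/d}$ [1, Theorem 36]. They also asked how to reason about architectures that are too complex for their cost to be written down.

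The difficulty is that an input can reach the output along exponentially many paths, and it shares the weights on those paths with other inputs. We show that using several paths brings little benefit. After reweighting, any predictor can be computed at nearly its optimal cost by a subnetwork in which every neuron keeps one outgoing edge. Such a subnetwork is a hierarchical clustering of the inputs, and its cost has a closed form. Thus **an architecture specifies a family of hierarchical clusterings, and a predictor is charged for the one that fits it best.**

Section 3 treats analysis. It contains the exact formula, the main theorem (Theorem 3, summarized in Table 1), and an explicit answer for locally connected networks. Section 4 treats design. All proofs are in the supplementary sections.

| Networks with $n$ inputs | Worst-case ratio of best tree cost to network cost |
| --- | --- |
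| Layered, fixed depth $d$ | $\Theta((\log n)^{1-1/d})$ |
| Layered, $d\ge\log n$ | at most a universal constant |
| Layered, $d/\log n\to\infty$ | $1+o(1)$ |
| Trainable skip connections allowed | $O(\log(nd))$ |

Table 1: **From Networks to Trees.** None of the bounds depends on width.

**Further related works:** Representation costs of fully connected, diagonal and convolutional linear networks were computed in [2, 3]. Parameterizations that induce sparsity are surveyed in [4], and [5] develops a general functional-analytic framework. At depth two, our exact formula is the known variational form of the latent group lasso [6].

A network can always be unrolled into a tree by duplicating neurons and inputs [7, 8]. This preserves path norms, but weight decay charges for every copy. Our trees are subgraphs of the original network.

We choose them with exponential clocks, as in the Poisson functional representation of Li and El Gamal [9], and we use a case of the Poisson matching lemma of Li and Anantharam [10]. For a single communication channel, this method loses a logarithmic term that is known to be necessary [9, 11]. The new step here is to show that these losses telescope across layers and become negligible beyond logarithmic depth.

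## 2 Setup

A *network* $\mathcal N$ is a finite directed acyclic graph with $n$ sources, identified with the inputs $[n]$, and one sink $O$. The other nodes are *hidden*. Each edge has its own weight. The coefficient $F_{\mathcal N}(w)_i$ is the sum, over all paths from $i$ to $O$, of the product of the weights on the path.

The depth $d$ is the length of a longest path, and we assume $d\ge2$. Following [1], we call $\mathcal N$ *homogeneous* if all input-output paths have length $d$. It then has layers $N_0=[n],N_1,\dots,N_d=\{O\}$.

**Definition 2.1 (Tree).** A *tree* is a network in which every node other than $O$ has exactly one outgoing edge. We write $T\subseteq\mathcal N$ if the tree $T$ is a subgraph of $\mathcal N$ with the same sources and sink, and we put
$$R^{\rm tree}_{\mathcal N}(\beta)=\min_{T\subseteq\mathcal N}R_T(\beta).$$

A tree has at most $nd$ edges. Since unused weights can be set to zero, $R_{\mathcal N}\le R^{\rm tree}_{\mathcal N}$. In a homogeneous tree, let $v_l(i)$ be the node of layer $l$ on the path from input $i$. The maps $v_0,\dots,v_d$ divide $[n]$ into successively coarser *clusters*.

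**Notation:** Logarithms are natural unless marked otherwise, $H$ is Shannon entropy, and $t_+=\max(t,0)$. We write $u\to v$ for an edge, and $S_v$ for the set of inputs that have a path to $v$.

## 3 Representation cost analysis

### 3.1 An exact formula

Give each hidden node a mass $p_v>0$. Put $p_O=Z_O=1$, and define recursively
$$Z_u(p)=\sum_{v:\,u\to v}p_vZ_v(p).$$

**Theorem 1.** *For every network,*
$$R_{\mathcal N}(\beta)=\inf_{p>0}\Big\{\sum_{v\text{ hidden}}p_v+\sum_{i=1}^n\frac{\beta_i^2}{Z_i(p)}\Big\}.\tag{1}$$
*If $\mathcal N$ is homogeneous, then $R_{\mathcal N}=d\,\Gamma_{\mathcal N}^{1/d}$, where*
$$\Gamma_{\mathcal N}(\beta)=\inf_p\sum_{i=1}^n\frac{\beta_i^2}{Z_i(p)}\tag{2}$$
*and the infimum is over positive masses that sum to one on each hidden layer.*

To interpret (2), sample one neuron from each hidden layer, independently and according to $p$. Then $Z_i(p)$ is the probability that the sampled neurons form a path from input $i$ to the output.

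By (1), the cost depends only on the $|\beta_i|$ and is nondecreasing in each of them. In the homogeneous case it is also subadditive. Indeed, $Z_i(p+p')\ge Z_i(p)+Z_i(p')$, and $(b+b')^2/(Z+Z')\le b^2/Z+b'^2/Z'$.

### 3.2 Tree networks

For a homogeneous tree, set $\|\beta\|_{[i]}=|\beta_i|$ at the inputs, and
$$\|\beta\|_{[v]}=\Big(\sum_{u\to v}\|\beta\|_{[u]}^{2/l}\Big)^{l/2}\qquad\text{for }v\in N_l .$$
Clusters that merge in layer $l$ are therefore combined by the $l_{2/l}$ quasi-norm. The group networks of [1, Theorem 9] are the case of two merging layers.

**Lemma 2.** *For a homogeneous tree, $R_T(\beta)=d\|\beta\|_{[O]}^{2/d}$. Moreover, for $\beta\ne0$,*
$$\log\Gamma_T(\beta)=\max_X\Big\{\mathbb E\log\beta_X^2+\sum_{l=0}^{d-1}H(v_l(X))\Big\},\tag{3}$$
*where the maximum is over random inputs $X$ taking values in the support of $\beta$.*

For example, let $\beta$ be the indicator of a set that layer $l$ divides into $n_l$ clusters of equal size. Then $R_T(\beta)/d$ is the geometric mean of $n_0,\dots,n_{d-1}$.

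### 3.3 General networks

Let $G(n,d)$ be the supremum of $R^{\rm tree}_{\mathcal N}(\beta)/R_{\mathcal N}(\beta)$ over all $\beta\neq0$ and all homogeneous networks with $n$ inputs and depth $d$.

**Theorem 3.**

*(a) For all $n\ge1$ and $d\ge2$,*
$$\frac18\Big(1+\frac{\log n}{d}\Big)^{1-1/d}\le G(n,d)\le42\Big(1+\frac{\log n}{d}\Big)^{1-1/d}.$$

*(b) For every $\delta>0$ there is $C_\delta$ such that $G(n,d)\le1+\delta$ whenever $d\ge C_\delta\log n$.*

*(c) There is a universal $c>0$ such that $\log G(n,d)\ge c\min\{1,(\log n)/d\}$ for all $n\ge64$.*

In particular, when $d/\log n\to\infty$,
$$R_{\mathcal N}(\beta)=(1-o(1))\;d\,\min_{T\subseteq\mathcal N}\ \max_X\ \exp\Big(\frac1d\Big[\mathbb E\log\beta_X^2+\sum_{l<d}H(v_l(X))\Big]\Big),$$
uniformly over homogeneous architectures and nonzero predictors.

A weaker bound holds without homogeneity, and so covers arbitrary trainable skip connections.

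**Theorem 4.** *For every network, $R^{\rm tree}_{\mathcal N}\le4(1+\log(2nd))\,R_{\mathcal N}$.*

### 3.4 Locally connected networks

A locally connected network is a convolutional network with the weight sharing removed. Let $n$ be a power of two, and index each of the layers $0,\dots,d-1$ by $\mathbb Z_n$. With filter width $q$, where $2\le q\le n$, hidden node $j$ receives edges from nodes $j,\dots,j+q-1$ of the preceding layer. The last layer is fully connected.

Let $\ell_l$ be the largest power of two not exceeding $\min\{n,1+l(q-1)\}$. Let $D$ be the tree whose clusters in layer $l<d$ are the dyadic intervals of length $\ell_l$. For this architecture, one tree serves all predictors.

**Theorem 5.** *For every depth and filter width, the locally connected network satisfies $R_D/3\le R_{\mathcal N}\le R_D$.*

### 3.5 Nonlinear activations

The same costs give a sharp lower bound on what a nonlinear network pays for depending on its inputs.

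**Proposition 6.** *Equip $\mathcal N$ with $1$-Lipschitz activations and unpenalized biases. Suppose the weights $w$ compute a function $f$ on a bounded box, and let $\gamma_i$ be the Lipschitz constant of $f$ in coordinate $i$. Then $\|w\|_2^2\ge R_{\mathcal N}(\gamma)$. With ReLU hidden units, this bound is attained for every linear $f$.*

## 4 Parameterization design

### 4.1 A nearly optimal architecture for every target

Let $h:\mathbb R^n\to[0,\infty)$ be a subadditive target regularizer. Subadditivity is necessary for $h$ to be the cost of a homogeneous network.

Up to renaming hidden nodes, there are finitely many homogeneous trees of depth $d$ on $n$ inputs. Let $\mathcal T_h$ consist of those with $R_T\ge h$. Let $\mathcal N_h$ be their parallel union, in which the trees share only the inputs and the output.

**Theorem 7.** *Let $\mathcal N$ be any homogeneous network of depth $d$ with $R_{\mathcal N}\ge h$. Then $\mathcal T_h$ is nonempty, and*
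$$h\le R_{\mathcal N_h}\le\min_{T\in\mathcal T_h}R_T\le G(n,d)\,R_{\mathcal N}.$$

So if any architecture achieves $h\le R_{\mathcal N}\le Kh$, then the explicit architecture $\mathcal N_h$ achieves the factor $G(n,d)K$. Taking $h=R_{\mathcal N}$ shows that, up to the factor $G(n,d)$, every homogeneous network has the cost of a parallel union of trees.

### 4.2 Limitations of mixing depths

The *mixing depth* $M_{\mathcal N}(S)$ is the least $l\ge1$ such that $S\subseteq S_v$ for some $v\in N_l$. Mixing depths characterize the networks that induce $l_p$ quasi-norms, and [1, Appendix E] suggests that smaller mixing depths usually mean a smaller cost. The next theorem determines how far this holds.

**Theorem 8.** *Let $\mathcal N$ and $\mathcal N'$ be homogeneous networks of equal depth on $n\ge2$ inputs. If $M_{\mathcal N'}(S)\le M_{\mathcal N}(S)$ for all $S$, then*
$$R_{\mathcal N'}\le O(n^{1/e}\log^2n)\,R_{\mathcal N}.$$
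*For infinitely many $n$, there are networks with identical mixing depths whose costs at $\beta=(1,\dots,1)$ differ by a factor $\Omega(n^{1/e}/\log^2n)$. The implied constants are universal.*

## 5 Conclusion

For single-output linear networks without shared weights, the representation cost reduces to a choice among hierarchical clusterings. In the homogeneous case we determined the loss in this reduction up to constants, and the depth at which it disappears.

Our factors concern $R_{\mathcal N}$, the quantity that weight decay adds to the loss. For the associated quasi-norm they must be raised to the power $d/2$. The results describe global minima and do not say which weights gradient descent finds. The architecture $\mathcal N_h$ may be very large.

Two questions remain open. The first is whether $G(n,d)=1+O((\log n)/d)$, which would match Theorem 3(c) for $d\ge\log n$. The second is what should replace trees when there are multiple outputs or shared weights.

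# A Supplementary materials in Sections 3.1 and 3.2: exact formulas

## A.1 Proof of Theorem 1

Given weights $w$, put $b_O=1$ and $b_u=\sum_{u\to v}w_{uv}b_v$. Then $b_i=F_{\mathcal N}(w)_i$.

**Upper bound.** Given $p$, set
$$w_{uv}=\sqrt{p_up_vZ_v/Z_u}\quad(u\text{ hidden}),\qquad w_{iv}=\beta_i\sqrt{p_vZ_v}\,/Z_i\quad(i\in[n]).$$
Backward induction gives $b_u=\sqrt{p_uZ_u}$ at hidden nodes, and hence $b_i=\beta_i$. Also $\sum_vw_{uv}^2=p_u$ and $\sum_vw_{iv}^2=\beta_i^2/Z_i$. So $\|w\|_2^2$ equals the objective in (1).

**Lower bound.** Let $w$ compute $\beta$, fix $\delta>0$, and set $p_u=\delta+\sum_vw_{uv}^2$ at hidden nodes. Cauchy–Schwarz and backward induction give
$$b_u^2\le\Big(\sum_vw_{uv}^2\Big)\sum_{u\to v}b_v^2\le\Big(\sum_vw_{uv}^2\Big)Z_u ,$$
and the right side is at most $p_uZ_u$ when $u$ is hidden. At the inputs this says $\beta_i^2/Z_i\le\sum_vw_{iv}^2$. Letting $\delta\to0$ proves (1).

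In the homogeneous case, multiplying the masses of layer $l$ by $t_l$ multiplies every $Z_i$ by $\prod_lt_l$. By AM–GM,
$$\inf_{t>0}\Big\{\sum_{l=1}^{d-1}t_l+\frac{\Gamma}{\prod_lt_l}\Big\}=d\,\Gamma^{1/d},$$
which gives (2). $\square$

We will use the following consequence. Let $T$ be a homogeneous tree, and let $m$ be positive masses whose total on layer $l$ of $T$ is at most $\mu_l$. Normalizing $m$ in (2) gives
$$\Gamma_T(\beta)\le\prod_{l=1}^{d-1}\mu_l\cdot\sum_i\frac{\beta_i^2}{\prod_{l=1}^{d-1}m_{v_l(i)}}.\tag{4}$$

## A.2 Proof of Lemma 2

We claim that the subtree rooted at $v\in N_l$ has cost $l\|\beta\|_{[v]}^{2/l}$. This is clear for $l=1$. For $l>1$, as in [1, Lemma 45], the branch through a child $u$ has cost
$$\inf_{t>0}\Big\{(l-1)\big(\|\beta\|_{[u]}/t\big)^{2/(l-1)}+t^2\Big\}=l\|\beta\|_{[u]}^{2/l}.$$
Distinct branches have disjoint inputs and edges, so their costs add. This proves the claim.

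By the Gibbs variational principle,
$$\log\|\beta\|_{[v]}^2=\max_\nu\Big\{\sum_{u\to v}\nu_u\log\|\beta\|_{[u]}^2+l\,H(\nu)\Big\},$$
where $\nu$ ranges over distributions on the children of $v$. Choosing such a distribution at every node amounts to choosing the law of $X$. Therefore
$$\log\Gamma_T(\beta)=\max_X\Big\{\mathbb E\log\beta_X^2+\sum_{l=1}^d l\,H\big(v_{l-1}(X)\mid v_l(X)\big)\Big\}.$$
The conditional entropy equals $H(v_{l-1}(X))-H(v_l(X))$, and summation by parts gives (3). $\square$

# B Supplementary materials in Section 3.3: general networks

## B.1 A random tree

Let $\mathcal N$ be homogeneous, let $\beta\neq0$, and put $L=d-1$. Fix masses $p$ admissible in (2), and write $\Gamma(p)=\sum_i\beta_i^2/Z_i$. It suffices to compare the best tree with $\Gamma(p)$ and then take the infimum over $p$.

For $u\in N_{l-1}$ and $v\in N_l$, with $1\le l\le L$, put $r_{uv}=Z_v/Z_u$ if $u\to v$, and $r_{uv}=0$ otherwise. Then $\sum_vp_vr_{uv}=1$.

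Give each hidden node an independent exponential clock $\tau_v$ of rate $p_v$, and define
$$\pi(u)=\arg\min_v\frac{\tau_v}{r_{uv}},\qquad \xi_u=\min_v\frac{\tau_v}{r_{uv}}.$$
Then $\Pr[\pi(u)=v]=p_vr_{uv}$, and $\xi_u$ is exponential of rate one. Put $\pi(u)=O$ for $u\in N_L$. Following $\pi$ from every input gives a random tree $T\subseteq\mathcal N$.

Let $\mathcal F_l$ be generated by the clocks of the layers up to $l$. Fix an input $i$, and abbreviate
$$v_l=v_l(i),\qquad r_l=r_{v_{l-1}v_l},\qquad \xi_l=\xi_{v_{l-1}}.$$
The node $v_{l-1}$ is $\mathcal F_{l-1}$-measurable, so $\xi_1,\dots,\xi_L$ are independent exponentials of rate one. Moreover,
$$\tau_{v_l}=r_l\xi_l,\qquad \prod_{l=1}^Lr_l=\frac1{Z_i},\qquad r_L=\frac1{Z_{v_{L-1}}}\ge1 .$$

For positive masses $m$ on the hidden nodes of $\mathcal N$, with layer totals $\mu_l(m)$, inequality (4) becomes
$$\Gamma_T(\beta)\le\prod_{l=1}^L\mu_l(m)\cdot\sum_i\frac{\beta_i^2}{Z_i}e^{\Lambda_i(m)},\qquad \Lambda_i(m):=\sum_{l=1}^L\log\frac1{r_l\,m_{v_l}}.\tag{5}$$

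## B.2 Upper bound in Theorem 3(a)

The choice $m_v=1/\tau_v$ would control $\Lambda_i$, but it has infinite mean. We damp it when $\tau_v$ is far from the next clock on the path, and we let each node also inherit mass from its children. The inherited mass will pay for the damping.

Put $y_v=\log\tau_v$ at hidden nodes, $y_i=\log n$ at inputs, and $y_O=0$. For $0<\epsilon\le1/8$, define
$$g_u=\frac\epsilon2\exp\big(-y_u-\epsilon|y_{\pi(u)}-y_u|\big)\quad(u\ne O),\qquad m_v=\frac12\Big(g_v+\sum_{u:\,\pi(u)=v}g_u\Big).\tag{6}$$

**Total mass.** At an input, $g_i\le1/n$. For hidden $u$, the variable $y_{\pi(u)}$ is independent of $\tau_u$, and $\tau_u$ has density at most $p_u$. For every real $a$,
$$\int_0^\infty\frac\epsilon2e^{-\epsilon|a-\log t|}\,\frac{dt}t=1 .$$
Hence $\mathbb Eg_u\le p_u$, and so $\mathbb E\mu_l(m)\le1$ for every $l$.

**Loss along a path.** Let $\Delta_l=y_{v_{l+1}}-y_{v_l}$ for $0\le l\le L$, and put
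$$U=\sum_{l=0}^{L-1}(\Delta_l)_+,\qquad V=\sum_{l=0}^L|\Delta_l|,\qquad\zeta=(-\log\xi_L)_+ .$$
We have $\sum_l\Delta_l=-\log n$. Also $(\Delta_L)_+\le\zeta$, because $r_L\ge1$. It follows that
$$V\le\log n+2U+2\zeta.\tag{7}$$

Next, $m_{v_l}\ge\frac12\max(g_{v_{l-1}},g_{v_l})$, and
$$\min(y_{v_{l-1}},y_{v_l})=\log(r_l\xi_l)-(\Delta_{l-1})_+ .$$
Therefore
$$\log\frac1{r_lm_{v_l}}\le\log\frac4\epsilon+\log\xi_l-(\Delta_{l-1})_++\epsilon|\Delta_{l-1}|+\epsilon|\Delta_l| .$$
Summing over $l$ gives
$$\Lambda_i(m)\le L\log\frac4\epsilon+\sum_{l=1}^L\log\xi_l-U+2\epsilon V.\tag{8}$$

By (7), $-U+2\epsilon V\le2\epsilon\log n+\zeta$. Since $\xi_Le^\zeta=\max(\xi_L,1)$ has mean at most 2, we obtain
$$\mathbb Ee^{\Lambda_i(m)}\le2(4/\epsilon)^Ln^{2\epsilon}.$$

**Conclusion.** Hölder's inequality, applied to the $d$ factors in (5), gives
$$\mathbb E\,\Gamma_T(\beta)^{1/d}\le\big(2(4/\epsilon)^Ln^{2\epsilon}\,\Gamma(p)\big)^{1/d}.$$
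Take $\epsilon=1/(8x)$, where $x=1+(\log n)/d$. Then $n^{2\epsilon/d}\le e^{1/4}$, and
$$G(n,d)\le2^{1/d}(32x)^{1-1/d}e^{1/4}\le42\,x^{1-1/d}.\qquad\square$$

## B.3 Proof of Theorem 3(b)

We use the same tree with better masses. The mass $p_v$ of each node is awarded to at most one of its predecessors. A path that loses this award to a competitor has a fixed chance of at least doubling the size of its cluster, and this can happen only $\log_2n$ times. The masses (6) serve as a reserve.

Fix $0<\eta\le1/8$, let $m$ be given by (6) with $\epsilon=\eta$, and put
$$A=\log(4/\eta^3),\qquad\kappa=A/\eta,\qquad\rho=1/(1+e^{2\kappa}).$$

**The masses.** Let $s_u$ be the number of inputs whose path in $T$ visits $u$. Order $N_{l-1}$ by decreasing $s_u$, breaking ties in a fixed way. This order is $\mathcal F_{l-1}$-measurable.

The *owner* of $v\in N_l$ is the first $u$ in this order, if there is one, such that
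$$u\to v\quad\text{and}\quad|\log r_{uv}-y_{\pi(v)}|\le\kappa .$$
Define
$$a_u=\sum_{v\in N_l}p_v\Pr[u\text{ owns }v\mid\mathcal F_{l-1}],\qquad\tilde m_v=\eta\,m_v+\sum_{u:\,\pi(u)=v}a_u .$$
Each node has at most one owner, so $\sum_{u\in N_{l-1}}a_u\le1$. Hence $\mathbb E\mu_l(\tilde m)\le1+\eta$.

**Good steps.** Call step $l\in\{1,\dots,L\}$ of the path *good* if $v_{l-1}$ owns $v_l$. Almost surely $a_{v_{l-1}}>0$ at a good step. Put
$$Y_l=\eta\,\xi_l+\frac{\mathbf 1\{\text{step }l\text{ is good}\}}{r_l\,a_{v_{l-1}}},$$
reading $0/0$ as zero.

Given $\mathcal F_{l-1}$, the node $v_l$ depends only on the clocks of layer $l$, while the owners depend only on the clocks of layer $l+1$. They are therefore conditionally independent. With $u=v_{l-1}$ and $a_u>0$, this gives
$$\mathbb E[Y_l\mid\mathcal F_{l-1}]=\eta+\sum_{u\to v}p_vr_{uv}\,\frac{\Pr[u\text{ owns }v\mid\mathcal F_{l-1}]}{r_{uv}\,a_u}=1+\eta .$$
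If $a_u=0$, the conditional mean is $\eta$. Since $Y_l$ is $\mathcal F_{l+1}$-measurable, we can iterate over steps of one parity:
$$\mathbb E\prod_{l\text{ odd}}\frac{Y_l}{1+\eta}\le1,\qquad\mathbb E\prod_{l\text{ even}}\frac{Y_l}{1+\eta}\le1.\tag{9}$$

**Contested steps.** Call step $l$ *contested* if some $u'$ that precedes $u=v_{l-1}$ in the order satisfies $r_{u'v_l}\ge e^{-2\kappa}r_{uv_l}$. This event, and the first such $u'$, are determined by $\mathcal F_{l-1}$ and $v_l$.

Two predecessors $u,u'$ of $v$ both select $v$ exactly when $\tau_z>\tau_v\max(r_{uz}/r_{uv},\,r_{u'z}/r_{u'v})$ for all other $z$ in the layer. This has probability
$$\frac{p_v}{\sum_zp_z\max(r_{uz}/r_{uv},\,r_{u'z}/r_{u'v})}\ge\frac{p_v}{1/r_{uv}+1/r_{u'v}} .$$
Dividing by $p_vr_{uv}$ gives the matching inequality of [10]:
$$\Pr[\pi(u')=v\mid\pi(u)=v]\ge\frac1{1+r_{uv}/r_{u'v}}.$$

So at a contested step, $s_{v_l}\ge s_u+s_{u'}\ge2s_u$ with conditional probability at least $\rho$. At every step, $s_{v_l}\ge s_{v_{l-1}}$.

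Let $K_l$ count the contested steps up to $l$, and let $K=K_L$. Since $e^{\rho/2}(1-\rho/2)\le1$, the process $e^{\rho K_l/2}/s_{v_l}$ is a supermartingale starting at 1. As $s_{v_L}\le n$,
$$\mathbb Ee^{\rho K/2}\le n.\tag{10}$$

**Two bounds on the loss.** Let $\Xi=\sum_{l=1}^L|\log\xi_l|$. Suppose $|\log r_l-y_{v_{l+1}}|\le\kappa$. Then either $v_{l-1}$ or an earlier node owns $v_l$, so step $l$ is good or contested. Every other step has $|\Delta_l|+|\log\xi_l|>\kappa$. Thus at most $K+(V+\Xi)/\kappa$ steps are not good.

At a good step, $1/(r_l\tilde m_{v_l})\le Y_l$. At any other step, $\tilde m_{v_l}\ge\eta g_{v_l}/2$ gives $1/(r_l\tilde m_{v_l})\le Y_l\,e^{A+\eta|\Delta_l|}$. Hence
$$\Lambda_i(\tilde m)\le\sum_l\log Y_l+AK+2\eta V+\eta\,\Xi.\tag{11}$$

For the second bound, (7) gives $-U+2\eta V\le-\frac14V+\frac12\log n+\zeta$. Also $\sum_l\log\xi_l+\zeta\le\Xi$ and $\tilde m\ge\eta m$. So (8) yields
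$$\Lambda_i(\tilde m)\le AL+\Xi+\tfrac12\log n-\tfrac14V.\tag{12}$$

Adding $8\eta$ times (12) to (11) eliminates $V$:
$$(1+8\eta)\Lambda_i(\tilde m)\le\sum_l\log Y_l+AK+9\eta\,\Xi+8\eta AL+4\eta\log n.\tag{13}$$

**All inputs at once.** For any random variables $W_1,\dots,W_n$, Jensen's inequality gives $\mathbb E\max_iW_i\le\log\sum_i\mathbb Ee^{W_i}$. We apply this with (9), with (10), and with
$$\mathbb Ee^{|\log\xi_l|/2}\le\mathbb E\xi_l^{1/2}+\mathbb E\xi_l^{-1/2}=\tfrac32\sqrt\pi<e .$$
The results are
$$\mathbb E\max_i\sum_l\log Y_l\le2\log n+\eta L,\qquad\mathbb E\max_iK\le\frac4\rho\log n,\qquad\mathbb E\max_i\Xi\le2\log n+2L .$$

By (5),
$$\log\frac{\Gamma_T(\beta)}{\Gamma(p)}\le\sum_l\big(\mu_l(\tilde m)-1\big)+\max_i\Lambda_i(\tilde m).$$
Taking expectations and using (13), we get
$$\mathbb E\log\frac{\Gamma_T(\beta)}{\Gamma(p)}\le(20+8A)\eta L+\Big(5+\frac{4A}\rho\Big)\log n .$$
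Some tree does at least as well as this mean. Dividing by $d$,
$$\log G(n,d)\le(20+8A)\eta+\Big(5+\frac{4A}\rho\Big)\frac{\log n}d .$$
The first term tends to zero with $\eta$, and $A$ and $\rho$ depend only on $\eta$. This proves (b). $\square$

## B.4 Lower bounds in Theorem 3

**Lemma 9.** *If the integers $k\ge1$ and $1\le L\le d-1$ satisfy $2^{kL}\le n$, then $G(n,d)\ge(k/2e)^{L/d}$.*

*Proof.* For $j=(j_1,\dots,j_L)\in\{0,\dots,k-1\}^L$, put $t_l=j_l+\dots+j_L$. Build a network as follows.

- The inputs are the pairs $(j_1,\dots,j_L;z)$ with $z\in\{0,1\}^{t_1}$. There are $(2^k-1)^L\le n$ of them.
- For $1\le l\le L$, layer $l$ consists of the pairs $(j_{l+1},\dots,j_L;z)$ with $z\in\{0,1\}^{kL}$.
- The node $(j_l,\dots,j_L;z)$ of layer $l-1$ is joined to $(j_{l+1},\dots,j_L;z')$ when $z$ and $z'$ agree in their first $t_l$ bits.
- Each layer after layer $L$ has one node, joined to the whole preceding layer.

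Add further inputs with coefficient zero until there are $n$ inputs. They play no role below.

Take uniform masses. A node $(j_l,\dots,j_L;z)$ of layer $l-1$ is joined to a fraction $k^{-(L-l)}2^{-t_l}$ of layer $l$. So
$$Z_i=\prod_{l=1}^L(kQ_l),\qquad\text{where }Q_l=k^{-(L-l+1)}2^{-t_l}.$$
Let $X$ be a random input with $j$ uniform and $z$ uniform given $j$. Put $\beta_i^2=\Pr[X=i]\,Z_i$. By (2), $\Gamma_{\mathcal N}(\beta)\le1$.

Now fix a tree $T\subseteq\mathcal N$, and let $\nu(v)=\Pr[v_l(X)=v]$ for $v\in N_l$. By (3),
$$\log\Gamma_T(\beta)\ge\mathbb E\log Z_X+\sum_{l=1}^LH(v_l(X))=\sum_{l=1}^L\mathbb E\log\frac{kQ_l}{\nu(v_l(X))}.\tag{14}$$

Since $t_1\ge\dots\ge t_l$, an input that reaches $v\in N_l$ agrees with $v$ in $j_{l+1},\dots,j_L$ and in the first $t_l$ bits. Consequently,
$$\Pr[v_l(X)=v,\ Q_l=a]\le a\qquad\text{for every }a>0.$$
For fixed $v$, the possible values of $Q_l$ lie in a geometric sequence of ratio $1/2$. Summing over them gives
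$$\Pr\big[Q_l\le e^{-x}\nu(v)\ \big|\ v_l(X)=v\big]\le2e^{-x}.$$
Therefore
$$\mathbb E\log\frac{\nu(v_l(X))}{Q_l}\le\int_0^\infty\min(1,2e^{-x})\,dx=\log(2e).$$
By (14), $\Gamma_T(\beta)\ge(k/2e)^L$ for every tree. $\square$

For the lower bound in (a), take $L=d-1$ and $k=\lfloor(\log_2n)/L\rfloor$. Together with $G\ge1$, the lemma gives $G(n,d)\ge\max(1,k/2e)^{1-1/d}$. The bound follows because
$$1+\frac{\log n}d\le k+2\le8\max(1,k/2e).$$

For (c), take $k=6$ and $L=\min\{d-1,\lfloor(\log_2n)/6\rfloor\}$. For $n\ge64$ we have $L\ge\min\{d/2,(\log_2n)/12\}$, and the lemma gives $\log G(n,d)\ge(L/d)\log(3/e)$. This completes the proof of Theorem 3. $\square$

## B.5 Proof of Theorem 4

Let $\beta\ne0$, fix $p>0$, and let $B$ be the value of the objective in (1). Give each hidden node an independent exponential clock $\sigma_v$ of rate $p_vZ_v$, and put $\sigma_O=1$. Let $\pi(u)$ be the out-neighbor of $u$ with the smallest clock, and let $T$ be the tree obtained by following $\pi$ from the inputs.

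Put $b_i=\beta_i$ at the inputs and $b_v=\sigma_v^{-1/2}$ elsewhere. Give the edge $u\to\pi(u)$ the weight $b_u/b_{\pi(u)}$, and let $c_u$ be its square. Products along paths telescope, so $T$ computes $\beta$.

If $u$ is not joined to $O$, then $\mathbb E\sigma_{\pi(u)}=1/Z_u$. Otherwise $\mathbb E\sigma_{\pi(u)}\le\min\{1,1/(Z_u-1)\}\le2/Z_u$. For hidden $u$, the clock $\sigma_u$ is independent of $\sigma_{\pi(u)}$, so
$$\Pr[c_u>x]=\Pr[\sigma_u<\sigma_{\pi(u)}/x]\le2p_u/x .$$
At an input, Markov's inequality gives $\Pr[c_i>x]\le2\beta_i^2/(Z_ix)$.

The expected number of nodes with $c_u>x$ is thus at most $2B/x$. In particular, with probability at least $1/2$, every $c_u$ is at most $4B$. Since $T$ has at most $nd$ edges,
$$\mathbb E\sum_{u\in T\setminus\{O\}}\min(c_u,4B)\le\int_0^{4B}\min(nd,2B/x)\,dx=2B(1+\log(2nd)).$$
So some outcome has cost at most $4B(1+\log(2nd))$. Take the infimum over $p$. $\square$

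# C Supplementary materials in Sections 3.4 and 3.5: local and nonlinear networks

## C.1 Proof of Theorem 5

We first show that $D\subseteq\mathcal N$. Let $q=2$. For each power of two $\ell\le n$, represent each dyadic interval of length $\ell$ by its left endpoint in layer $\ell-1$. During the next $\ell$ layers, the left member of each pair of sibling intervals stays in place, and the right member moves one position left per layer. They meet in layer $2\ell-1$, as required. Once a single interval remains, it stays in place. For general $q$, keep every $(q-1)$-th layer of this construction. Hence $R_{\mathcal N}\le R_D$.

Conversely, let $p$ be admissible in (2). For a cluster $I$ in hidden layer $l$ of $D$, let $m_I$ be the total mass of the nodes $v\in N_l$ with $S_v\cap I\ne\emptyset$. Each $S_v$ meets at most three clusters, so the masses $m_I$ sum to at most 3 on each layer. Also, $Z_i(p)$ is at most the product of the $m_I$ over the clusters that contain $i$. By (4), $\Gamma_D\le3^{d-1}\Gamma_{\mathcal N}$, and so $R_D\le3R_{\mathcal N}$. $\square$

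## C.2 Proof of Proposition 6

By induction along the graph, changing input $i$ by $t$ changes the output by at most $|t|\,F_{\mathcal N}(|w|)_i$. So $\gamma\le F_{\mathcal N}(|w|)$ coordinatewise. Monotonicity of the cost gives
$$R_{\mathcal N}(\gamma)\le R_{\mathcal N}(F_{\mathcal N}(|w|))\le\|w\|_2^2 .$$
For linear $f$, take optimal weights of the linear network. Choose the biases, in topological order, large enough to keep every ReLU active on the box. The output bias then cancels the resulting constant. $\square$

# D Supplementary materials in Section 4: design

## D.1 Proof of Theorem 7

Every tree $T\subseteq\mathcal N$ satisfies $R_T\ge R_{\mathcal N}\ge h$, so it belongs to $\mathcal T_h$. Thus
$$R_{\mathcal N_h}\le\min_{T\in\mathcal T_h}R_T\le R^{\rm tree}_{\mathcal N}\le G(n,d)R_{\mathcal N}.$$
Any weights that compute $\beta$ on $\mathcal N_h$ decompose it as $\sum_T\beta^T$, where the tree $T$ computes $\beta^T$. Their cost is at least $\sum_TR_T(\beta^T)\ge\sum_Th(\beta^T)\ge h(\beta)$. $\square$

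## D.2 Proof of Theorem 8

**Upper bound.** Let $T$ be a best tree of $\mathcal N$ for $\beta\ne0$, and scale $\beta$ so that $R_T(\beta)=d$. Take optimal weights on $T$, and let $x_u$ be the squared weight of the edge leaving $u$.

Rescaling at a hidden node shows that $x_v=\sum_{u\to v}x_u$ in $T$. So $x$ is nondecreasing along paths and sums to one on each layer. Put $x'_u=\max(x_u,1/n)$, which sums to at most 2 on each layer of $T$. For an input $i$, put $z_l=\log(nx'_{v_l(i)})$ for $l<d$, and $z_d=\log n$. Then
$$0\le z_0\le\dots\le z_d=\log n,\qquad\beta_i^2\le n^{-d}\exp\sum_{l<d}z_l .$$

Let $J=\lceil\log n\rceil$, and select the layers $s=\lceil jd/J\rceil$ for $0\le j\le J$. For each node $v$ of $T$ in a selected layer $s$, the hypothesis gives a node of layer $s$ of $\mathcal N'$ that is reachable from the whole cluster of $v$. Join each input of the cluster to this node by a path with squared weights $1/n$. If $s<d$, join the node to $O$ by a path with squared weights $x'_v$.

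Where paths overlap, add their squared weights, and take all weights nonnegative. The total cost is at most $2d(J+1)$. The squared coefficient of input $i$ is at least $n^{-d}e^{dy}$, where $y$ is the maximum of $(1-s/d)z_s$ over the selected layers.

Every $l<d$ has a selected layer $s$ with $l\le s<l+d/J$. Hence $(1-l/d)z_l\le y+1$. It follows that
$$\frac1d\sum_{l<d}z_l\le\int_0^1\min\Big\{\log n,\frac{y+1}{1-t}\Big\}dt\le y+1+\frac{\log n}e .$$
The last inequality is immediate if $y+1\ge\log n$. Otherwise the integral equals $a+a\log((\log n)/a)$ with $a=y+1$, and the second term is at most $(\log n)/e$.

Multiplying all squared weights by $e\,n^{1/e}$ therefore makes each coefficient at least $|\beta_i|$. By monotonicity,
$$R_{\mathcal N'}(\beta)\le2e(J+1)\,n^{1/e}\,G(n,d)\,R_{\mathcal N}(\beta),$$
and Theorem 3(a) gives the stated bound.

**Lower bound.** Let $n\ge4$ be a power of two, let $d=\lceil\log n\rceil$, and put
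$$\phi(t)=\min\Big\{1,\frac1{e(1-t)}\Big\},\qquad\text{so that }\int_0^1\phi=\frac2e .$$
For $1\le l<d$, let $n_l$ be the largest power of two not exceeding $n^{1-\phi(l/d)}$. Let $\mathcal N$ be a tree with $n_l$ equal clusters in layer $l$. Since $\phi$ is nondecreasing and at most one, (3) gives
$$\frac{R_{\mathcal N}(\mathbf 1)}d\le\Big(n\prod_{l=1}^{d-1}n_l\Big)^{1/d}\le n^{1-2/e+1/d}\le e\,n^{1-2/e}.$$

For $1\le s<d$, let $T_s$ be the tree with singleton clusters before layer $s$, and with the layer-$s$ clusters of $\mathcal N$ in layers $s,\dots,d-1$. Let $\mathcal N'$ be the parallel union of the $T_s$. Every cluster in hidden layer $l$ of $\mathcal N'$ lies inside a layer-$l$ cluster of $\mathcal N$, and $T_l$ contains all of the latter. So the two networks have the same mixing depths.

Suppose weights on $\mathcal N'$ compute $\mathbf 1$. Then some $T_s$ contributes at least $1/d$ to at least $n/d$ coordinates. Take $X$ uniform on those coordinates in (3). The entropies are at least $\log(n/d)$ before layer $s$, and at least $\log(n_s/d)$ from layer $s$ on. Since $(1-t)\phi(t)\le1/e$,
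$$\frac{R_{\mathcal N'}(\mathbf 1)}d\ge\frac{n^{s/d}\,n_s^{1-s/d}}{d^2}\ge\frac{n^{1-1/e}}{2d^2}.$$
The ratio of the two costs is therefore at least $n^{1/e}/(2e\,d^2)$. $\square$
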